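# The Recursive k-Nearest Neighbor Forecast with Feedback: Universality and Undecidability in Large Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest neighbor forecast can be extended to any horizon by adding each predicted value to the sample and running the method again. We ask whether the resulting path must settle on a constant or a cycle. With one neighbor and ties broken by index, it must. We prove that with uniform weights, any $k\ge2$ and any embedding dimension $d\ge 6k^3+36k+4$, the recursion can instead run every computer program. The program is encoded in a finite rational data set, arithmetic is exact, and the rule for ties is irrelevant. The same holds for exponential weights when $k\ge3$. In these cases no algorithm can decide from the data whether the forecasts approach a cycle, or whether they ever become negative, even for a suitable fixed sample size.

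**Keywords:** Multivariate $k$-nearest neighbor - Recursive forecast - Feedback - Long horizons - Counter machines - Undecidability.

## 1 Introduction

Forecasts of economic indicators are needed several months ahead, and they are often obtained by iterating a one-step predictor. To interpret such a path one should know what the iteration does by itself. For a stationary ARMA model, the path converges to the mean.

Nearest neighbor predictors go back to the analogues of Lorenz (1969). They were developed for chaotic series by Farmer and Sidorowich (1987) and for stochastic series by Yakowitz (1987); Bach *et al.* (2024) give a recent account. Guégan and Rakotomarolahy (2009) apply them to six euro area indicators, and report that over two years the nearest neighbor forecasts keep moving while the ARMA forecasts flatten. Their algorithm (Section 3.1.2, Step 6) has a particular feature. After each step the forecast joins the information set and the embedding is rebuilt, so that earlier forecasts can be chosen as neighbors. We call this *feedback*.

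Does this algorithm eventually settle? There are reasons to expect so. Every forecast is an average of earlier values. With uniform weights and no feedback, only finitely many values can be forecast, and the path ends in a cycle. Copying from a single neighbor also gives a cycle, as in the "context parroting" of Zhang and Gilpin (2025).

In this paper we show that two neighbors with feedback are enough to perform any computation, provided that the embedding dimension exceeds an explicit bound depending only on $k$. Thus the path need not settle, and no computable criterion tells when it does.

Universality is known for other classes of dynamical systems. These include piecewise affine maps (Moore 1990; Koiran *et al.* 1994), whose stability is undecidable (Blondel *et al.* 2001), and recurrent networks (Siegelmann and Sontag 1995). The closest results concern models that read their own output. Pérez *et al.* (2021) prove universality for attention networks with designed weights, feed-forward layers and positional encodings. Schuurmans *et al.* (2024) prove it for a prompted language model with an extended decoding scheme. The nearest neighbor recursion can be viewed as one attention step with none of these components. It has no coefficient to design, and its only operation on stored values is to average $k$ of them. We know of no earlier universality or undecidability result for it.

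Our data sets are specially constructed and contain exact coincidences. The results limit what can be proved for all data. They do not describe a typical sample from a continuous distribution.

Section 2 defines the recursion and states the main theorem. Section 3 applies it to questions about long horizons, and Section 4 concludes. The proofs are in the Appendix.

## 2 Recursive Forecasting Using k-Nearest Neighbors

Let $x_1,\dots,x_n$ be the data, with $n\ge d+k$, and write $\underline x_t=(x_{t-d+1},\dots,x_t)$. For $t\ge n$, let $N_t\subset\{d,\dots,t-1\}$ consist of $k$ indices $s$ with the smallest Euclidean distances $\|\underline x_s-\underline x_t\|$. The forecasts are

$$x_{t+1}=\sum_{s\in N_t}w_{t,s}\,x_{s+1},\qquad t\ge n. \tag{2.1}$$

We consider two of the weighting schemes of Guégan and Rakotomarolahy (2009):

1. *uniform weights*, $w_{t,s}=1/k$;
2. *exponential weights*, proportional to $\exp(-\|\underline x_s-\underline x_t\|^2)$ and summing to one.

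Feedback means that $N_t$ may contain indices $s\ge n$. The following elementary fact shows what happens when either averaging or feedback is removed.

**Proposition 2.1.** *Suppose that ties are broken in favor of the smallest index. The forecasts are eventually periodic if $k=1$. They are also eventually periodic, for any $k$, if the weights are uniform and $N_t$ is restricted to $\{d,\dots,n-1\}$.*

With both present, we have our main result.

**Theorem 2.1.** *Assume that*

*(i) the weights are uniform and $k\ge2$, or they are exponential and $k\ge3$;*

*(ii) $d\ge 6k^3+36k+4$.*

*Consider any program that prints a finite or infinite sequence $s_1,s_2,\dots$ with terms in $\{-1,+1\}$. From the program one can effectively construct a finite rational data set such that:*

1. *the forecasts (2.1) do not depend on how ties are broken;*
2. *the forecasts smaller than $2$ are, in order of appearance, exactly $s_1,s_2,\dots$*

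Neither $k$ nor $d$ depends on the program. For example, the uniform rule with $k=2$ and $d=124$ serves for all programs.

The idea of the proof is as follows. Each forecast is an integer plus a small perturbation. The integer records the current position in the program. The perturbation shrinks by a fixed factor each time that position is visited, so its size counts the visits. Vectors placed in the data at the limit points of these perturbations become neighbors only when too few earlier forecasts are closer. This turns a comparison between two vanishing quantities into a jump of order one.

## 3 Application: Questions About Long Horizons

### 3.1 Signs and cycles

Call the forecasts *asymptotically periodic* if $x_t-\pi_t\to0$ for some periodic sequence $(\pi_t)$. This includes convergence to a constant. If the series is a growth rate, it is also natural to ask whether a contraction is ever predicted.

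**Corollary 3.1.** *Assume (i) and (ii), and fix any rule for ties. There is a sample size $n=n(k,d)$ such that, for rational data sets of length $n$:*

1. *the forecasts are not always asymptotically periodic;*
2. *no algorithm decides whether they are asymptotically periodic;*
3. *no algorithm decides whether some forecast is negative.*

### 3.2 Random samples

The difficulty remains for discrete random data, even when they are independent.

**Corollary 3.2.** *Take uniform weights, $k\ge2$, $d$ as in (ii) and $n$ as in Corollary 3.1. Break ties in favor of the smallest index. Let $X_1,\dots,X_n$ be independent, with $P(X_i=j)=2^{-|j|}/3$ for $j\in\mathbb Z$. With positive probability the forecasts are not asymptotically periodic. Moreover, the probability that some forecast is negative is not a computable real number.*

## 4 Conclusion

Adding forecasts to the training set changes the nature of the nearest neighbor recursion. With uniform weights, a fixed training set and ties broken by index, it has finitely many states. With feedback, two or more neighbors and a large embedding dimension, it is a universal computer. Any general theorem on its long-run behavior must therefore restrict the data or the dimension.

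We have not tried to minimize $d$, and the values $d\le10$ used for the euro area indicators are not covered. Nor are exponential weights with $k=2$. We also leave open whether the forecasts are asymptotically periodic for Lebesgue almost every data set.

## APPENDIX: Proofs

**Proof of Proposition 2.1.** If $k=1$, all forecasts are data values. For $t\ge n$, the forecast $x_{t+1}$ is the value that follows the first occurrence of $\underline x_t$ in the whole sequence. In the second case, $x_{t+1}$ is determined by $\underline x_t$ and is an average of $k$ data values. In both cases $x_{t+1}$ is a fixed function of $\underline x_t$ with finite range, which gives eventual periodicity. ∎

To prove Theorem 2.1, we translate the program into a network, describe the intended forecasts and the data, and then identify the neighbors at every step. The weights are uniform until Section A.4.

### A.1 From programs to networks

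A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. An *increment* adds one to a counter and passes to a given instruction. A *test* has two successors: if its counter is positive it subtracts one and passes to the first, and otherwise it passes to the second. Every program can be effectively simulated by a counter machine (Minsky 1967).

We represent the printing of $-1$ and $+1$ by increments of two counters that are never tested. We replace halting by an *idle loop*, which increments a spare counter forever.

A *network* is a finite directed graph on which a token moves. Arcs without a tail are allowed, and the token starts on one of them. The nodes are grouped into *rings*. Each ring has one write node and at most one other node, which is a read node or a join node.

- A *write node* has one incoming and one outgoing arc.
- A *read node* has one incoming arc, outgoing arcs "yes" and "no", and an integer offset $o$. On its $\nu$-th visit the token takes "yes" if and only if $\nu+o$ is at most the number of visits so far to the write node of the ring.
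- A *join node* has two incoming arcs. Its outgoing arc leads to the write node of its ring.

**Lemma A.1.** *For every counter machine one can construct a network with two arcs marked $-1$ and $+1$, such that the marks crossed by the token form the printed sequence. The initial counter values affect only the offsets. If the machine enters the idle loop, the token's path is eventually periodic.*

**Proof.** We use two standard devices: return flags, and the representation of a counter as a difference. We first arrange that each counter appears in at most one increment and at most one test. The flags are new counters, initially zero.

An instruction $\ell$ incrementing $c$ is replaced by an increment of a flag $F_\ell$, followed by a jump to a single increment of $c$. After that increment the relevant flags are tested in turn. The one found positive selects the successor.

An instruction $\ell$ testing $c$ increments two flags $F_\ell^0,F_\ell^1$ and jumps to a single test of $c$. Outcome $b\in\{0,1\}$ leads to a chain, numbered $b$, that tests the flags with superscript $b$ in turn. When $F^b_\ell$ is found positive, a further flag $Z_\ell^{1-b}$ is tested. If it is zero, we increment $Z_\ell^b$ and go to chain $1-b$. If it is positive, we go to the successor of $\ell$ for outcome $1-b$. Thus both chains are run, the correct successor is reached, and all flags return to zero. Each flag has one increment and one test.

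Now give each counter, with initial value $c_0$, two rings $\rho,\rho'$ and two blocks of nodes:

- *Up* is the write node of $\rho$, followed by the read node of $\rho'$ with offset $c_0$;
- *Down* is the write node of $\rho'$, followed by the read node of $\rho$ with offset $-c_0$.

The counter's value is $c_0$ plus the number of Ups minus the number of Downs. Up answers "yes" exactly when the new value is $\le0$. Down answers "yes" exactly when it is $\ge0$.

The increment enters Up and leaves by "no". The test enters Down, whose "yes" arc is the positive outcome. The "no" arc of Down leads to Up, which restores the value zero and answers "yes". That arc is the zero outcome. For the two printing counters, mark the arc inside Up.

Arcs left unspecified are never crossed and may point to any block. Give a tailless incoming arc to any node that has none. Where several arcs enter one node, merge them two at a time through the join and write nodes of new rings. Every turn of the idle loop then follows the same arcs. ∎

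### A.2 The intended path and the data

**Letters and signals.** Every value will have the form $x_t=\sigma_t+\varepsilon y_t$, with an integer *letter* $\sigma_t$ and a *signal* $y_t$. The signals will be bounded by a constant $Y$ that does not depend on $\varepsilon$. Take a rational $\varepsilon>0$ with $\varepsilon Y\sqrt d<1/4$.

The *type* of a window $\underline x_t$ is its vector of letters, and its *key* is its vector of signals. Coordinate $1$ is the oldest. A *record* is an earlier window $\underline x_s$ together with its *label* $x_{s+1}$.

Windows of the same type are at distance less than $1/2$, and windows of different types are at distance more than $1/2$. Hence, if there are at least $k$ records of the current type, the neighbors are those among them with the largest *gains*

$$G(K')=\|K\|^2-\|K-K'\|^2=\sum_jK'_j(2K_j-K'_j). \tag{A.1}$$

Here $K$ is the current key and $K'$ is the key of the record. The $j$-th term is at most $K_j^2$. It also obeys the following *sign rule*: it is negative if $K'_j\ne0$ and either $K_j=0$ or $K'_j/K_j\notin[0,2]$.

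**Constants.** Put $\lambda=-1/2$ if $k=2$, and $\lambda=1/k$ if $k\ge3$. Then $|\lambda|=1/k$ and

$$\lambda^{-q}\le-2\quad\text{or}\quad\lambda^{-q}\ge3\qquad(q\ge1). \tag{A.2}$$

Set

$$H=k+1,\qquad L=3k^3+18k+2,\qquad I=L-3k,\qquad T=L+3.$$

Then $d\ge2L$, $I\equiv2\pmod 3$ and $d-I>L+4$. Let $e_j$ be the unit vectors of $\mathbb R^d$, and let

$$z=H\sum_{j\le9k}e_j+\sum_{9k<j\le L}e_j,\qquad A=\lceil2k\|z\|\rceil .$$

Note that $A\ge6kH$. Each arc $\alpha$ has an *entry vector*, determined by the node that it enters:

$$u_\alpha=\begin{cases}z+\frac12e_d&\text{for a write node},\\ \lambda^o(3k\,e_1+Ae_{L+4})&\text{for a read node with offset }o,\\ Ae_{L+j}+\frac12e_d&\text{for the }j\text{-th arc into a join node},\ j=1,2.\end{cases} \tag{A.3}$$

**The alphabet.** Each arc has its own letters $p_1,\dots,p_T$ and $g$. The only exception is that the two arcs entering a join node and the arc leaving it share one letter $g$. On the two marked arcs, $p_2$ is the mark. All other arc letters, and one spare letter, are distinct integers in an interval $[3,M]$.

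Each ring has three letters $r_1,r_2,r_3$ of its own, in an interval $(3M,M']$, and we set $r_{j+3}=r_j$. Integers outside $[-1,M']$ are called *unused*.

**The intended path.** The $\nu$-th crossing of an arc $\alpha$ writes

$$\begin{array}{lccccc}\text{letters:}&p_1\ \cdots\ p_{T-1}&p_T&g&r_1\ \cdots\ r_d\\ \text{signals:}&0\ \cdots\ 0&\lambda^\nu&0&\lambda^\nu u_\alpha\end{array} \tag{A.4}$$

where the $r_j$ belong to the ring being entered. If $\alpha$ enters a join node, the last signal is instead $\lambda^N/2$. Here $N$ counts the visits to that node, including the present one.

The path continues with $r_{d+1},r_{d+2},\dots$ and zero signals. After $i$ such letters we are at *step* $i$. The type of the window then depends only on the ring and on $i$ modulo $3$. We call these three types *stations* $0,1,2$. The word of the next arc begins

- after step $0$, for a join node or the answer "no";
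- after step $1$, for the answer "yes";
- after step $I$, which is at station $2$, for a write node.

The window at that step is the *exit window* of the next arc $\alpha$. It has exactly one nonzero signal in a position greater than $L+2$, which we call the *inherited signal*. Its position depends only on $\alpha$. Its value is $c_\alpha\lambda^\kappa$, where $c_\alpha\ne0$ is constant and $\kappa$ is the visit number of the tail node. Thus $\kappa$ increases strictly from one crossing of $\alpha$ to the next.

For a tailless arc, let the exit window consist of $d$ spare letters, with the inherited signal in the last position and $c_\alpha=1$.

**The data.** The data consist of the following blocks, each preceded by the unused value $-2$.

*(a) Rehearsals.* For each arc $\alpha$ and each $\nu=1-k,\dots,0$, write the last $d-1$ letters of its exit window. Give them zero signals, except for the inherited signal $c_\alpha\lambda^\nu$. Then write (A.4), with $N=\nu$. If $\alpha$ enters a write node, continue to step $I$. Rehearsals count as earlier crossings, with these numbers $\nu$.

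*(b) Anchors.* An anchor is a record with key $0$, hence gain $0$, whose label is an unused integer. It is a block of $d+1$ values. Any letter $\sigma\in[-1,M']$ is the mean of $q$ unused integers, for any $q\ge2$: take $q-1$ copies of $\sigma+B$ and one of $\sigma-(q-1)B$, with $B=M'+3$. We include the following anchors.

- At a station from which an arc leaves a read or join node, there are $k$ anchors whose mean label is the letter $p_1$ of that arc.
- At station $2$ of each ring, there is one anchor with label $kp_1-(k-1)r$. Here $p_1$ belongs to the arc leaving the write node, and $r$ is the ring letter that would come next. This label is below $-M$, so it is unused.
- If $k\ge3$, each type that immediately precedes a nonzero signal in (A.4) has $k-1$ anchors, whose mean label is the letter due next.

*(c) Start.* The last block consists of the last $d-1$ letters of the exit window of the starting arc, followed by its letter $p_1$. All signals are zero except for the inherited signal $\lambda$.

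No window on the intended path contains an unused letter. The only relevant records are therefore the anchors and the windows within rehearsals or on the path itself. The last window of a rehearsal has label $-2$. It belongs to a station, and we shall see that it is never selected. All signals are bounded, since $|\lambda|<1$ and the exponents are bounded below.

### A.3 Identification of the neighbors

In the next four lemmas, we assume that the forecasts have followed the intended path so far. We show that the next forecast is also the intended one, however ties are broken.

**Lemma A.2.** *The forecast is correct if the window contains a letter that belongs to only one arc.*

**Proof.** The type determines the arc and the position in (A.4). Apart from anchors, it has one record for each earlier crossing, and so at least $k$ records. If the signal due is zero, there are no anchors and every label is the required value.

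Otherwise the signal due is $c\lambda^\nu$ with $c\neq0$. The first $L+2$ entries of the exit window have already left the current window. The key is nonzero: it contains the inherited signal if $p_T$ is due, the signal of $p_T$ if one of $r_1,\dots,r_{d-1}$ is due, and the entries of $\lambda^\nu z$ if $r_d$ is due. In each nonzero coordinate, the key of crossing $\nu-s$ equals the current key times $\lambda^{-q}$, where $q\ge s$ increases strictly with $s$. The other coordinates vanish in all crossings.

If $k\ge3$, then $|\lambda^{-q}-1|$ exceeds $1$ and increases strictly with $q$. The neighbors are the $k-1$ anchors and crossing $\nu-1$. Their average has the required letter and the signal $c\lambda^{\nu-1}/k=c\lambda^\nu$.

If $k=2$, the values of $|\lambda^{-q}-1|$ are $3,3,9,15,\dots$, increasing strictly from $q=2$ on. The neighbors are crossings $\nu-1$ and $\nu-2$. The signal is $c(\lambda^{\nu-1}+\lambda^{\nu-2})/2=c\lambda^\nu$. ∎

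The only other type that is not a station is $(g,r_1,\dots,r_{d-1})$ with a shared letter $g$. It allows two arcs to advance a common count.

**Lemma A.3.** *The forecast is correct at this shared type.*

**Proof.** The keys produced by the three arcs have disjoint supports. Crossing $\nu$ has norm $A|\lambda|^\nu$ on an incoming arc, and norm $\|z\||\lambda|^\nu$ on the outgoing arc.

Suppose that the token is on an incoming arc, arriving for visit $N$. Earlier crossings of the incoming arcs have numbers at most $N-1$. By (A.1) and (A.2), each of their records has gain at most

$$-\tfrac13\|K'\|^2\le-\tfrac13A^2\lambda^{2(N-1)}.$$

Crossing $N-s$ of the outgoing arc has gain $-\|z\|^2\lambda^{2(N-s)}$. This decreases strictly with $s\ge1$. For $s\le2$ it exceeds the preceding bound, because $A^2\ge4k^2\|z\|^2$.

The neighbors are therefore the anchors and outgoing crossing $N-1$ if $k\ge3$, and outgoing crossings $N-1$ and $N-2$ if $k=2$. As in Lemma A.2, the forecast has letter $r_d$ and signal $\lambda^N/2$.

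Suppose now that the token is on the outgoing arc, at crossing $N$. Among the anchors and the records of this arc, the argument of Lemma A.2 selects the same $k$ records. Their gains are at least $-2k^2\|z\|^2\lambda^{2N}$. Records of the incoming arcs have gains at most $-A^2\lambda^{2N}$, so they are not selected. ∎

At the stations there are three kinds of records besides anchors, rehearsals included:

- *track records* come from steps $i<I$ at the write node;
- *terminal records* come from step $I$, and lie at station $2$;
- *visitor records* come from the read or join node, and lie at stations $0$ and $1$.

The label of a track record is the next ring letter, with zero signal. The key at step $i$ of visit $\nu$ to the write node is $\lambda^\nu v_i$, where

$$v_i=\sum_{j=1}^{L-i}z_{i+j}\,e_j+\tfrac12e_{d-i}. \tag{A.5}$$

**Lemma A.4.** *The forecast is correct at every step $0\le i\le I$ of a visit to a write node.*

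**Proof.** Divide all keys by $\lambda^\nu$, so that $K=v_i$. Earlier visits have keys $\mu v_{i'}$, with $\mu=\lambda^{-q}$ and $q\ge1$.

Every visitor record has gain at most $1/4$. For a join node, only coordinate $d$ can contribute a positive term. For a read node, the step $1$ records are orthogonal to $K$. The step $0$ records have the form $t(3ke_1+Ae_{L+4})$, with gain at most

$$6kH|t|-A^2t^2\le(3kH/A)^2\le\tfrac14 .$$

For $i<I$, we show that each record that is not a track record has a strictly smaller gain than some $k$ track records. All neighbors are then track records, as required.

*First case: $i<3k$.* The first $6k$ coordinates of $K$ equal $H$. Hence

$$G(\mu v_{L-m})=m(2H\mu-\mu^2)-\tfrac14\mu^2,\qquad 3k\le m\le6k. \tag{A.6}$$

Take $\mu=k$ if $k\ge3$, and $\mu=4$ if $k=2$. The values $3k<m\le6k$ give $k$ track records at each station, all with gain greater than $1$. This excludes anchors and visitors.

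A terminal record has $m=3k$. If its factor $\mu$ satisfies $2H\mu-\mu^2\le0$, its gain is negative. Otherwise, by (A.6), the $k$ track records of the same visit with $m=3k+3,3k+6,\dots,6k$ have larger gains, and they lie at the same station.

*Second case: $3k\le i<12k$.* The present visit has left the track records $v_{i-3s}$, $1\le s\le k$, at this station. Such a key differs from $K$ by $k$ in at most $3s$ coordinates, by $1$ in $3s$ coordinates, and by $1/2$ in two coordinates. Its squared distance from $K$ is at most $3k^3+3k+\frac12$.

Anchors, visitors and terminal records vanish in coordinates $3k+1,\dots,L$. Their squared distance from $K$ is at least $L-i-3k\ge3k^3+3k+3$.

*Third case: $12k\le i\le I$.* The first $L$ coordinates of $K$ are $0$ or $1$. By (A.2) and the sign rule, all records of earlier visits to the write node have negative gain. For the present visit,

$$G(v_{i-3s})\le L-i-3s-\tfrac14,\quad\text{with equality for }1\le s\le k. \tag{A.7}$$

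If $i<I$, this gives $k$ track records with gain at least $3/4$, which suffices.

If $i=I$, then $L-i=3k$ and we are at station $2$, where there are no visitors. By (A.7), exactly $k-1$ track records have positive gain. The single anchor has gain zero, and all other gains are negative. The forecast is

$$\frac{(k-1)r+\big(kp_1-(k-1)r\big)}k=p_1,$$

the first value of the next arc. ∎

**Lemma A.5.** *The forecast is correct at read nodes and at join nodes.*

**Proof.** Consider visit $N$ to a join node. The key has two nonzero coordinates: one belongs to the incoming arc, and coordinate $d$ equals $\lambda^N/2$. In each of these coordinates, every record has either zero or the current value times some $\lambda^{-q}$ with $q\ge1$. By the sign rule, all records except the $k$ anchors have negative gain. The anchors give the required letter $p_1$.

Consider visit $\nu$ to a read node. Put $b=\nu+o$, and let $a$ be the number of visits so far to the write node. Divide all keys by $\lambda^b$, so that $K=3ke_1+Ae_{L+4}$. Earlier visitors have negative gain by the sign rule. A track record from visit $a'\le a$ has gain

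$$\mu\big(6k\,z_{i+1}-\mu\|v_i\|^2\big),\qquad\mu=\lambda^{a'-b}. \tag{A.8}$$

We have $\|v_i\|^2\ge3k\,z_{i+1}$. Indeed, $\|v_i\|^2\ge L-i\ge3k$ always, and $L-i\ge L-9k\ge3kH$ when $z_{i+1}=H$.

If $b>a$, then (A.2) shows that (A.8) is negative. The $k$ anchors of station $0$ are selected, and the "no" arc begins.

If $b\le a$, one of the visits $a'=a-1$ and $a'=a$, possibly a rehearsal, has $0<\mu\le1$. Its $k$ records with $L-i=3k+2,3k+5,\dots,6k-1$ lie at station $0$. They have $z_{i+1}=1$ and $\|v_i\|^2\le6k-\frac34$, so their gains are positive. Only track records can have positive gain here. The forecast is therefore the next ring letter, with zero signal.

The key is now $Ae_{L+3}$, at station $1$. By the sign rule, all records except the $k$ anchors have negative gain. The "yes" arc begins. ∎

### A.4 Proof of Theorem 2.1

**Uniform weights.** Lemmas A.2–A.5 cover every window on the intended path. By induction, the forecasts follow that path under any rule for ties. The letters $p_2$ of the marked arcs have zero signal, so they give forecasts exactly equal to $\pm1$. Every other letter on the path is at least $3$, and gives a forecast greater than $2$. Lemma A.1 completes the proof.

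**Exponential weights, $k\ge3$.** We keep the letters and signals of the data and take $\varepsilon$ smaller. Let $\delta>0$ be small, depending only on $k$. We show by induction that the letters follow the intended path and that:

- each nonzero signal is its intended value times a factor in $[1-\delta,1+\delta]$;
- each zero signal remains zero, except that the letter $p_1$ after visit $\nu$ to a write node may carry a signal of size at most $\delta k^{-\nu}$.

We first check that the conclusions about neighbors are unchanged. The exceptional signal appears only in the windows of Lemma A.2, and it matters only when a nonzero signal is due. The intended key then has norm at least $k^{-\nu}/2$.

Whenever a nonzero signal is due in Lemma A.2, the intended keys shrink in norm by a factor of at least $3$ per crossing. So the actual keys satisfy $\|K_\nu\|\le\frac25\|K_{\nu-1}\|$ for small $\delta$. In units of $\|K_{\nu-1}\|$, the distance from $K_\nu$ is at most $0.4$ for the anchors, at most $1.4$ for crossing $\nu-1$, and at least $2.1$ for older crossings. The same neighbors are selected. This argument also covers the records of the outgoing arc in the second part of Lemma A.3.

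In Lemmas A.3–A.5 the supports of the keys are unchanged. The sign rule is applied only when the current coordinate is zero or the ratio is at least $3$. In the first case of Lemma A.4, a terminal record has either $\mu=k$, or $\mu/H\ge k^2/(k+1)\ge9/4$, in which case the sign rule excludes it. Every remaining comparison, after removal of a common power of $\lambda$, is one of finitely many strict inequalities between bounds depending only on $k$. For (A.8), these are the bounds at $\mu=1$ and $\mu=3$. All of them persist for small $\delta$.

It remains to compute the forecasts. The weights are proportional to $e^{\varepsilon^2G}$. Nothing changes when all neighbors have the same label, or when all are anchors. There are two other situations. In both, the implied constants can be computed from the network and do not depend on $\varepsilon$ or $\nu$.

1. *The neighbors are $k-1$ anchors and crossing $\nu-1$* (with $\nu=N$ in Lemma A.3). The anchors have equal weights, so the letter is exact. The other record has gain $O(k^{-2\nu})$, and hence weight $k^{-1}(1+O(\varepsilon^2k^{-2\nu}))$. Over all crossings these errors multiply to a factor $1+O(\varepsilon^2)$.

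2. *The token leaves a write node after visit $\nu$.* All $k$ gains are $O(k^{-2\nu})$. The forecast is $p_1+O(\varepsilon^2k^{-2\nu})$, so its signal is $O(\varepsilon k^{-2\nu})$.

For a sufficiently small rational $\varepsilon$, the induction closes. The marked letters $p_2$ still have zero signal, and the theorem follows. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 3.1.** Let $U$ be a program whose halting on an input $m\in\mathbb N$ is undecidable. Fix a counter machine that receives $m$ in one counter and works in stages $j=1,2,\dots$ At stage $j$ it simulates $j$ steps of $U$ on $m$, using at least $j$ instructions. If $U$ has not halted, it prints $+1$ and continues. Otherwise it prints $-1$ and enters the idle loop.

The input affects only the offsets, and through them the signals and $\varepsilon$. Thus the data sets have a length $n$ that does not depend on $m$. Some forecast is negative if and only if $U$ halts on $m$.

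If $U$ halts, the token's path is eventually periodic. So are the letters, and the signals on the repeated arcs tend to zero. The forecasts are then asymptotically periodic.

Conversely, suppose that the forecasts are asymptotically periodic. Since $|\varepsilon y_t|<1/4$, the letters are eventually periodic. This is impossible if $U$ does not halt, because the letter $+1$ then occurs infinitely often with unbounded gaps. The three assertions follow. ∎

**Proof of Corollary 3.2.** With uniform weights, multiplying the data by a positive constant multiplies the forecasts by that constant. Corollary 3.1 therefore holds for integer data. Every point of $\mathbb Z^n$ has positive probability, which proves the first assertion.

For the second we use the argument known for the halting probability of Chaitin (1975). The set $E\subset\mathbb Z^n$ of data sets with a negative forecast can be enumerated by running (2.1) in rational arithmetic. Suppose that $P(E)$ were computable. Given $x\in\mathbb Z^n$, enumerate $E$ until the mass not yet listed is certified to be less than $P(\{x\})$. Then $x\in E$ if and only if $x$ has been listed. This decides $E$, contradicting Corollary 3.1. ∎
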